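# Sample and Split: A Short Proof That Strangers Can Find Their Own Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ players wants to learn his grades for $m$ objects. In each round a player may probe one object, and the result is posted on a public billboard. Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle showed that if at least $\alpha n$ players have identical grades, where $\alpha$ is known, then with high probability they can learn all of them in $O\left(\frac{\log n}{\alpha}\left\lceil\frac mn\right\rceil\right)$ rounds. We give a simpler proof by replacing their recursive algorithm with a single loop, whose analysis consists of two binomial tail estimates. As in their model, preferences are arbitrary, rounds are synchronous, and all players follow the algorithm. The proof gives $O\left(\frac1\alpha\left(1+\frac{m\log n}{n}\right)\right)$ rounds, which is never worse than the original bound and is better when $m=o(n)$.

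## 1 Introduction

People with the same taste could divide the work of trying out a collection of products, if only they knew who they were. Awerbuch *et al.* [4] showed that not knowing costs little. In their model, $n$ players hold unknown grades for $m$ objects. A player discovers one of his grades by paying for a *probe*, and all probe results are public. Players who agree on every object form a *type*. The members of any type of size at least $\alpha n$ must recover all their grades, whatever the preferences of the others may be.

**Symmetric operation.** It is not acceptable to make a small committee probe everything. As in [4], all players run the same code, and the number of probes is bounded for each player separately.

### 1.1 Lower bounds

Two lower bounds on the total cost to a type are sketched in [4]. Its members must between them probe every object, which costs $\Omega(m)$. If there are several types of equal size, and no more types than objects, then merely sorting the players into their types can cost each type $\Omega(n)$. We mention these bounds only for comparison.

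### 1.2 Our results

The main result of [4] (Theorem 4.5 there) is that, given $\alpha$, a symmetric algorithm lets all members of a type of size at least $\alpha n$ output their grades, with probability $1-n^{-\Omega(1)}$, in

$$O\left(\frac{\log n}{\alpha}\left\lceil\frac mn\right\rceil\right)\text{ rounds, at a total cost of } O((m+n)\log n).$$

Here the total cost is that of $\Theta(\alpha n)$ players.¹ Their algorithm, called $\mathcal D$, halves the players and the objects at random, recurses, and merges the two answers by eliminating candidate vectors. The proof applies a hypergeometric tail bound to the leaves of the recursion and transfers it to the other nodes. It then establishes correctness by induction, and adds up the cost of the leaves and of the eliminations at every level.

We prove these guarantees, in the same model, for a different algorithm called $\mathcal G$. We do not reanalyze $\mathcal D$: the simplification comes from changing the algorithm. Algorithm $\mathcal G$ has no recursion, random partitions or candidate vectors. Its running time is fixed by its code, and its correctness needs no induction. For all $m$ and all $n\ge2$ it achieves

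$$O\left(\frac1\alpha\left(1+\frac{m\log n}{n}\right)\right)\text{ rounds, at a total cost of } O(m\log n+n).$$

This saves a factor of $\log n$ in both measures when $m=O(n/\log n)$. All $n$ players together make $O\left(\frac1\alpha(m\log n+n)\right)$ probes, so $\mathcal G$ also meets the bound that [4, Theorem 3.5] obtains with a separate sequential algorithm.

**Paper organization.** Section 2 fixes the model. Section 3 contains the algorithm and the whole proof. Section 4 credits earlier ideas, and Section 5 lists open problems.

¹ The proof in [4] also multiplies the individual cost by $\alpha n$. Some such convention is needed: with $\alpha=1/n$, Algorithm $\mathcal D$ makes everyone probe everything, even if all $n$ players have the same type.

## 2 Model

We use the model of [4]. There are $n\ge2$ players and $m\ge1$ objects. Player $j$ has a *preference vector* $v^j=(v^j_1,\dots,v^j_m)$, which is fixed before the execution and initially unknown. Its entries, the *grades*, may come from any set. A *type* is the set of all players who have a given vector.

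The players follow the algorithm in synchronous rounds. In one round each player $j$ may probe one object $i$, possibly one he has probed before. The probe and its result $v^j_i$ are then visible to everyone. Only probes have a cost. The algorithm is given $n$, $m$, a number $0<\alpha\le1$ and a constant confidence parameter $c\ge1$.

The only outside fact we use is the Chernoff bound [7, Theorems 4.4 and 4.5]: if $X$ is a binomial random variable with mean $\mu$, then

$$\mathbf P[X\le\mu/2]\le e^{-\mu/8}, \tag{1}$$

$$\mathbf P[X\ge x]\le 2^{-x}\quad\text{for all } x\ge6\mu. \tag{2}$$

## 3 Parallel Algorithm

### 3.1 Description of Algorithm $\mathcal G$

Assume for now that $m\le n$. The proof of Theorem 3.3 removes this assumption. Set

$$k=\left\lceil\frac{8(c+2)\,m\ln n}{\alpha n}\right\rceil,\qquad \theta=\frac{\alpha nk}{2m},\qquad L=\left\lceil\frac{12}{\alpha}\right\rceil .$$

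Then $\theta\ge4(c+2)\ln n$, and therefore

$$m2^{-\theta}\le me^{-\theta/4}\le n^{-c-1}. \tag{3}$$

Each player begins by making $k$ random probes (see Figure 1). We call the results of these $nk$ probes, counted with repetition, *ballots*. Later probes do not produce ballots. A set of players *supports* a grade for object $i$ if its members cast at least $\theta$ ballots giving $i$ that grade. The set *disputes* $i$ if it supports more than one grade for $i$.

> **Algorithm $\mathcal G$:**
>
> 1. *Sample.* Each player probes $k$ objects, chosen independently and uniformly at random.
> 2. *Split.* Start with all players in one group, and repeat for $L$ rounds:
>    in each group that disputes some object, all members probe the first such object, and the group splits according to the grades they find.
> 3. *Output.* For each object, each player outputs a grade supported by his group (any grade, if none is supported).

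Figure 1: *Algorithm $\mathcal G$, which takes $k+L$ rounds.*

The groups are disjoint, so they work in parallel, and every player can compute them from the billboard. The idea is that the ballots behind a supported grade are a sample from a much larger set of players. When the whole group probes a disputed object, all the dissenters leave, whether or not they were sampled, and this cannot happen many times.

### 3.2 Analysis of Algorithm $\mathcal G$

Fix a type $T$ with $|T|\ge\alpha n$, and let $v$ be its preference vector. Members of $T$ find equal grades, so no split separates them. We can therefore speak of *the group of $T$*.

**Lemma 3.1** *With probability at least $1-n^{-c-1}$, the set $T$ supports $v_i$ for every object $i$.*

**Proof:** The number of ballots that $T$ casts on $i$ is binomial with mean $|T|k/m\ge2\theta$. By (1), it is below $\theta$ with probability at most $e^{-\theta/4}$. Sum over the $m$ objects and apply (3). ∎

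**Lemma 3.2** *With probability at least $1-n^{-c-1}$, the final group of $T$ disputes no object.*

**Proof:** Fix any sequence $\sigma=(i_1,\dots,i_L)$ of objects. The *exit* of a player is the first object in $\sigma$ on which his vector differs from $v$, if there is one. Let $X_\sigma$ be the number of ballots that players cast on their own exits. Exits depend only on $\sigma$ and the preference vectors, so $X_\sigma$ is binomial, with at most $nk$ trials and success probability $1/m$. Its mean is at most $nk/m=2\theta/\alpha\le L\theta/6$. By (2), a union bound over the $m^L$ sequences, and (3),

$$\mathbf P\left[X_\sigma\ge L\theta\text{ for some }\sigma\right]\le\left(m2^{-\theta}\right)^L\le n^{-c-1}.$$

Now suppose that the final group of $T$ disputes an object. Each earlier group of $T$ contains the final one, so it too had a dispute. Hence the group of $T$ probed an object in each of the $L$ rounds. Let $\sigma=(i_1,\dots,i_L)$ list these objects. In round $t$ the group disputed $i_t$, so its members had cast at least $\theta$ ballots on $i_t$ with a grade other than $v_{i_t}$. The players who cast them agree with $v$ on $i_1,\dots,i_{t-1}$, because they were still in the group. Their exit is therefore $i_t$. They leave the group in round $t$, so different rounds contribute different ballots. Thus $X_\sigma\ge L\theta$, and the event bounded above has occurred. ∎

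**Theorem 3.3** *In the model of Section 2, there is a symmetric algorithm that always stops within*

$$O\left(\frac1\alpha\left(1+\frac{m\log n}{n}\right)\right)$$

*rounds, such that for every type $T$ with $|T|\ge\alpha n$, with probability at least $1-n^{-c}$ all members of $T$ output their preference vector. Any $O(\alpha n)$ players make $O(m\log n+n)$ probes in total.*

**Proof:** If $m\le n$, run $\mathcal G$. Its $k+L$ rounds are within the stated bound. The conclusions of both lemmas hold with probability at least $1-2n^{-c-1}\ge1-n^{-c}$. In that case, for each object $i$, the final group of $T$ supports $v_i$ by Lemma 3.1 and no other grade by Lemma 3.2. Its members therefore output $v$.

If $m>n$, divide the objects into $n$ fixed bundles of size at most $\lceil m/n\rceil$. Treat each bundle as one object, whose grade is the tuple of grades of its elements, and apply the first case. Each round is simulated by $\lceil m/n\rceil$ actual rounds, for a total of $O\left(\frac mn\cdot\frac{\log n}{\alpha}\right)$.

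The cost bound follows because a player makes at most one probe per round. ∎

Since $1+\frac{m\log n}{n}=O\left(\left\lceil\frac mn\right\rceil\log n\right)$, Theorem 3.3 gives all the guarantees of [4, Theorem 4.5].

### 3.3 Notes

**Randomization.** Coins are tossed only in Step 1, and they are private. The players need not agree on any random choice.

**Multiple types interaction.** There are at most $n$ types, so with probability at least $1-n^{1-c}$ a single run serves all types of size at least $\alpha n$. As in [4], each type may instead have its own bound $\alpha$, known to its members. In that case run the algorithm with parameters $1,\frac12,\frac14,\dots$ in turn. A type takes its output from the first run whose parameter is at most its own $\alpha$, and then leaves. The proof is unaffected when a predetermined set of players outside $T$ is absent, since this only removes trials from $X_\sigma$. The time bounds form a geometric series, so each type finishes within the bound of Theorem 3.3 for its own $\alpha$.

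**Dishonest players.** Lemma 3.2 allows the players outside $T$ any preferences, but it relies on their following the algorithm, as the model prescribes. The analysis of $\mathcal D$ does not depend on what those players post. Outside the model, against players who lie strategically, $\mathcal D$ thus has a robustness that we do not claim for $\mathcal G$.

## 4 Related work

The closest antecedent of $\mathcal G$ is the sequential algorithm $S_1$ of [4]. From it we take two ideas: accepting a grade when it alone passes a threshold, and ignoring players who have been seen to disagree. Algorithm $S_1$ discards only the dissenters who happened to probe the object in question. In $\mathcal G$ the whole group probes, so all dissenters are discarded at once, and Lemma 3.2 shows that $O(1/\alpha)$ such rounds suffice even though the same sample is used throughout. Alon *et al.* [1] build on the recursive algorithm to handle players whose preferences are only approximately equal.

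A similar task, called Download, has been studied with Byzantine players in place of players of other types. The blacklisting algorithm of Augustine *et al.* [2] is also close to ours. Players sample objects privately, a player probes an object when both values have many votes, and voters caught lying are ignored afterwards. In our notation, its individual cost has an additive $\sqrt m$ term. Later work [3] removes that term, either by repeatedly doubling the probing probability or by a multilevel elimination of candidate strings. These protocols face a stronger adversary than ours.

Grouping users by their answers is a familiar device; see Nisgav and Patt-Shamir [8] and Bresler and Karzand [5]. Handling objects in bundles appears in [3] and, at the leaves of the recursion, in [4]. The union bound in Lemma 3.2, over all short sequences that the sample might select, is the standard argument behind sample compression [6].

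## 5 Conclusion and Open Problems

When all players follow the algorithm, one random sample and $O(1/\alpha)$ splitting steps are enough for a type of size at least $\alpha n$ to recover its preferences with high probability. We leave two questions.

- Can the bound of Theorem 3.3 be achieved for $m=o(n)$ when the players outside the type lie adaptively?
- Is there an equally short argument for approximately equal preferences, as treated in [1]? There a split may cut through a type, which our proof does not allow.
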